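\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oK}{\overline{K}}
\DeclareMathOperator{\tv}{TV}

\title{A short proof of geometric ergodicity\\ for constant step-size SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Merad and Ga\"iffas states that constant step-size stochastic gradient descent (SGD) on a smooth, strongly convex objective converges geometrically in total variation to a unique invariant distribution. We give a self-contained proof in about one page. We subtract one fixed measure from every row of the transition kernel, including the rows that do not dominate it, and a single inequality shows that the resulting signed kernel is a contraction. This removes the intermediate steps of the short proofs of Harris' theorem by Hairer--Mattingly and Ca\~nizo--Mischler. The minorization we need is the one used in the original proof, or any multi-step version of it, and we show that it cannot be dropped. As complements, we give short proofs of the two main concentration results that accompany the theorem, correcting a constant in one of them.
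\end{abstract}

\section{Introduction}

Let $\cL(\theta)=\E_\zeta[\ell(\theta,\zeta)]$ be a smooth and strongly convex function on $\R^d$ with minimizer $\theta^\star$. Given unbiased estimates $G(\theta,\zeta)$ of $\nabla\cL(\theta)$, SGD with step-size $\gamma>0$ is the recursion
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma G(\theta_t,\zeta_t),\qquad t\ge0 .
\end{equation}
For i.i.d.\ samples $\zeta_t$ this is a Markov chain, whose kernel we denote $P_\gamma$. Merad and Ga\"iffas build their analysis of this chain on an ergodicity theorem \cite[Theorem~1]{MG}: there is a unique invariant distribution $\pi_\gamma$, and
\begin{equation}\label{eq:tv}
\big\|\delta_{\theta_0}P_\gamma^n-\pi_\gamma\big\|_{\tv}\le M\rho^n\big(1+\|\theta_0-\theta^\star\|^2\big)
\end{equation}
for some $\rho<1$ and $M<\infty$. Their proof checks irreducibility, aperiodicity, drift, minorization and Harris recurrence, and then invokes Theorems~13.0.1 and~15.0.1 of \cite{MT}. Our purpose is to obtain \eqref{eq:tv} directly.

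\subsection{Main contributions}

\begin{itemize}
\item We prove \eqref{eq:tv} for the whole range of step-sizes in \cite{MG}, with constants independent of $\theta_0$ and an explicit rate. The entire proof is Appendix~\ref{app:main}. It uses Banach's fixed point theorem and no result from Markov chain theory.
\item The proof in \cite{MG} uses a lower bound on the noise density that is uniform for $\theta$ in a ball, whereas the assumption is worded for each $\theta$ separately. We show that the theorem is false under the purely pointwise reading. Our proof covers the uniform reading, the pointwise reading when $G$ is continuous in $\theta$, and in fact every case where \eqref{eq:tv} holds with constants independent of $\theta_0$.
\item We also reprove the two main concentration results of \cite{MG}. The transfer of sub-Gaussian and sub-exponential tails to the iterates \cite[Proposition~2]{MG} follows from one inequality for $\cosh$. The concentration of Lipschitz functions of a trajectory \cite[Theorem~2]{MG} is obtained with a smaller constant.
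\end{itemize}

\subsection{Related works}

\paragraph{SGD as a Markov chain.} Wasserstein convergence of \eqref{eq:sgd} was established in \cite{DDB}. Geometric ergodicity through drift and minorization appears in \cite{YBVE} before \cite{MG}. The quadratic drift computation below is the standard one from these works.

\paragraph{Short proofs of Harris' theorem.} That drift and minorization imply geometric convergence is known as Harris' theorem. The simplest earlier route to \eqref{eq:tv} that we know replaces \cite{MT} by one of two short proofs of this theorem. Hairer and Mattingly \cite{HM} introduce a metric on the state space, prove a duality lemma identifying its Lipschitz seminorm with a weighted supremum norm modulo constants, and establish a contraction separately for two classes of pairs of points. Their argument is still the one referred to in recent work \cite{At,Ob}. Ca\~nizo and Mischler \cite[Section~3]{CM} first derive a local coupling condition for measures of mass zero, using the Hahn--Jordan decomposition and Markov's inequality. They then treat two regimes for the ratio of two norms, or combine these regimes into a $2\times2$ system of inequalities.

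We take from \cite{HM} the idea of tuning the weight in the total variation norm. The cancellation of a common measure is Doeblin's classical argument (see \cite[Section~2]{CM}), and subtracting this measure \emph{on the small set only} underlies splitting and operator methods \cite{Nu,HL}. The step we have not found elsewhere is to subtract it everywhere and let the drift absorb the loss of positivity.

\paragraph{High probability bounds.} The $\cosh$ inequality we use is due to Pinelis \cite[proof of Theorem~3.2]{Pi}; we include a short Euclidean proof. Other approaches to the tails of contractive stochastic approximation are developed in \cite{CMZ,Ch}. For trajectories we use, as does \cite{MG}, the known martingale method for Wasserstein-contracting chains \cite{DGW,JO}, and we claim no new method there.

\subsection{Paper organization}
Section~\ref{sec:setting} gives the assumptions. Section~\ref{sec:ergo} states the main theorem and discusses its hypothesis. Sections~\ref{sec:tails} and~\ref{sec:traj} contain the complements on concentration. The main theorem is proved in Appendix~\ref{app:main} and the other statements in Appendices~\ref{app:minor} and~\ref{app:conc}.

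\section{Setting and notations}\label{sec:setting}

We write $\nu(f)=\int f\,d\nu$, $Pf(x)=\int f(y)P(x,dy)$ and $\nu P=\int P(x,\cdot)\,\nu(dx)$. For a signed measure $\nu$ and a positive function $W$, let $\|\nu\|_W=\int W\,d|\nu|$ and $\|\nu\|_{\tv}=\frac12|\nu|(\R^d)$. The set of probability measures on $\R^d$ with a finite second moment is $\cP_2$. The following assumptions are those of \cite{MG}.

\begin{assumption}\label{a:convex}
For some $0<\mu\le L<\infty$ and all $\theta,\theta'\in\R^d$,
\[
\tfrac{\mu}{2}\|\theta-\theta'\|^2\le\cL(\theta)-\cL(\theta')-\langle\nabla\cL(\theta'),\theta-\theta'\rangle\le\tfrac L2\|\theta-\theta'\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a:noise}
For every $\theta$, the noise $\varepsilon(\theta)=G(\theta,\zeta)-\nabla\cL(\theta)$ satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E\,\varepsilon(\theta)=0$.
\item Its law dominates $\delta\,h(\theta,\omega)\,d\omega$, where $\delta>0$ and $h(\theta,\cdot)$ is a probability density bounded away from zero on compact sets.
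\item $\E\|\varepsilon(\theta)\|^2\le L_\sigma^2\|\theta-\theta^\star\|^2+\sigma^2$, where $L_\sigma,\sigma>0$ are constants.
\end{enumerate}
\end{assumption}

Throughout, we set $g(\theta)=\theta-\gamma\nabla\cL(\theta)$ and
\[
V(\theta)=\|\theta-\theta^\star\|^2,\qquad \alpha=1-\gamma\mu,\qquad \alpha_\sigma=\alpha^2+\gamma^2L_\sigma^2,\qquad B=\frac{\gamma^2\sigma^2}{1-\alpha_\sigma}.
\]

\section{Markov Chain and Geometric Ergodicity}\label{sec:ergo}

The step-sizes allowed in \cite[Theorem~1]{MG} are
\begin{equation}\label{eq:step}
0<\gamma<\frac{2\mu}{\mu^2+(\mu L\vee L_\sigma^2)} ,
\end{equation}
which means exactly that $\gamma<2/(\mu+L)$ and $\alpha_\sigma<1$. Let $\cC=\{V\le1+2B\}$; this is the ball denoted $\cC$ in the proof of that theorem. There, Assumption~\ref{a:noise}(ii) is used to assert the case $m=1$ of the following condition: for some integer $m\ge1$, some $\xi>0$ and some probability measure $\nu$,
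\begin{equation}\label{eq:M}
P_\gamma^m(\theta,\cdot)\ge\xi\nu\qquad\text{for all }\theta\in\cC. \tag{M}
\end{equation}

\begin{theorem}\label{thm:main}
Grant Assumptions~\ref{a:convex}, \ref{a:noise}\textup{(i)} and \ref{a:noise}\textup{(iii)}, the step-size condition \eqref{eq:step} and the minorization \eqref{eq:M}. Then $P_\gamma$ has a unique invariant distribution $\pi_\gamma$, and there exist $\rho<1$ and $M<\infty$ such that \eqref{eq:tv} holds for all $\theta_0\in\R^d$ and $n\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To see the idea, take $m=1$. For \emph{any} finite measure $\eta$, the kernel $P_\gamma(\theta,\cdot)$ and the signed kernel $P_\gamma(\theta,\cdot)-\eta$ act identically on a difference of two probability measures. It is therefore enough to find $\eta$, a weight $W$ and $\rho<1$ such that
\[
\|P_\gamma(\theta,\cdot)-\eta\|_W\le\rho\,W(\theta)\qquad\text{for all }\theta .
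\]
If $\eta\le\xi\nu$, subtracting $\eta$ lowers the norm by $\eta(W)$ when $\theta\in\cC$. Elsewhere it raises the norm by at most $\eta(W)$, and there the pull towards $\theta^\star$ gains more than that. The estimate involves one starting point at a time, so it needs neither the pairs of points and duality of \cite{HM} nor the local coupling lemma and comparison of norms of \cite{CM}.

The next statement shows that nothing is lost by formulating the theorem with \eqref{eq:M}.

\begin{proposition}\label{prop:minor}
Grant Assumptions~\ref{a:convex} and~\ref{a:noise} and condition \eqref{eq:step}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the lower bound on $h$ is locally uniform in $\theta$, then \eqref{eq:M} holds with $m=1$.
\item If $G(\cdot,\zeta)$ is almost surely continuous, then \eqref{eq:M} holds with $m=2$.
\item If the conclusion of Theorem~\ref{thm:main} holds, then so does \eqref{eq:M}.
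\item Without a further condition, $\delta_{\theta_0}P_\gamma^n$ may have no limit in total variation, even when $G=\nabla\ell$ for an everywhere differentiable loss $\ell(\cdot,\zeta)$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:minor} is proved in Appendix~\ref{app:minor}. Part (a), a change of variables, is the reading on which the proof in \cite{MG} relies when it takes an infimum of $h$ over $\theta\in\cC$. Part (b) is an instance of a known principle for Feller chains \cite[Chapter~6]{MT}, which we verify directly.

\section{Iteration and Invariant Distribution Properties}\label{sec:tails}

We turn to the tails of the iterates, using the classes of \cite{MG}.

\begin{definition}
For a real random variable $X$, we write $X\in\widetilde\Psi_2(K)$ if $\E e^{\lambda^2X^2}\le e^{\lambda^2K^2}$ for $0\le\lambda\le1/K$. By Jensen's inequality this amounts to $\E e^{X^2/K^2}\le e$. We write $X\in\widetilde\Psi_1(K)$ if $(\E|X|^p)^{1/p}\le Kp$ for all $p\ge1$.
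\end{definition}

\begin{proposition}\label{prop:tails}
Grant Assumptions~\ref{a:convex} and \ref{a:noise}\textup{(i)}, let $\gamma<2/(\mu+L)$ and $i\in\{1,2\}$, and suppose that $\|\varepsilon(\theta)\|\in\widetilde\Psi_i(\oK)$ for all $\theta$. For deterministic $\theta_0$ we have $\|\theta_t-\theta^\star\|\in\widetilde\Psi_i(N_t)$, where
\begin{equation}\label{eq:Nt}
N_t^2=\alpha^{2t}V(\theta_0)+4\gamma^2\oK^2\sum_{k=0}^{t-1}\alpha^{2k}\ \le\ \alpha^tV(\theta_0)+4(1-\alpha^t)\,\gamma\oK^2/\mu .
\end{equation}
In the setting of Theorem~\ref{thm:main}, $\theta\sim\pi_\gamma$ moreover satisfies $\|\theta-\theta^\star\|\in\widetilde\Psi_i\big(2\oK\sqrt{\gamma/\mu}\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:tails}. One recursion serves both cases, and replaces the trinomial expansions and the two moment inductions of \cite{MG}. The statement for $\pi_\gamma$ is exactly that of \cite[Proposition~2]{MG}. For finite $t$, that proposition displays $4/3$ in place of the last $4$ in \eqref{eq:Nt}, although $4$ is the value used in \cite[Corollary~1(b)]{MG}. Appendix~\ref{app:sharp} shows that $4/3$ fails for both values of $i$, and that $4$ is optimal for $i=1$.

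\section{Concentration along a Trajectory}\label{sec:traj}

We write $X\in\Psi_2(K)$ if $\E e^{\lambda X}\le e^{\lambda^2K^2}$ for all $\lambda\in\R$, and $X\in\Psi_1(K)$ if this holds for $|\lambda|\le1/K$. Fix $i\in\{1,2\}$.

\begin{assumption}\label{a:lip}
There are constants $K,L_\cW$ such that, for all $\theta,\theta'$ and all $1$-Lipschitz $\varphi:\R^d\to\R$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\varphi(G(\theta,\zeta))-\E\varphi(G(\theta,\zeta))\in\Psi_i(K)$.
\item The Wasserstein-$2$ distance between the laws of $\varepsilon(\theta)$ and $\varepsilon(\theta')$ is at most $L_\cW\|\theta-\theta'\|$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:traj}
Grant Assumptions~\ref{a:convex}, \ref{a:noise}\textup{(i)} and~\ref{a:lip}, and let $\gamma<2\mu/(\mu^2+(\mu L\vee L_\cW^2))$. Set $\alpha_\cW=(\alpha^2+\gamma^2L_\cW^2)^{1/2}<1$ and $C_\cW=1/(1-\alpha_\cW)$. If the chain is started from an invariant distribution $\pi_\gamma\in\cP_2$ and $f$ is $1$-Lipschitz in each of its $n$ arguments, then
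\[
f(\theta_0,\dots,\theta_{n-1})-\E f(\theta_0,\dots,\theta_{n-1})\in\Psi_i\big(KC_\cW\,\gamma\sqrt n\big).
\]
\end{theorem}

Since $\gamma\mu<1$, this constant is smaller than the constant $KC_\cW\sqrt{\gamma/\mu+(n-1)\gamma^2}$ of \cite[Theorem~2]{MG}. The proof, in Appendix~\ref{app:traj}, starts the usual martingale in the remote past, so that no separate concentration result for $\pi_\gamma$ is needed.

\section{Conclusion and Discussion}

Once the residual kernel is allowed to be signed, Doeblin's argument applies to SGD on all of $\R^d$. Lemma~\ref{lem:key} below uses nothing specific to SGD: it gives the contraction in Harris' theorem on any measurable space, with the same threshold on the small set as \cite{HM}. The gain is in the proof rather than in the rate, which still depends on $\xi$ and may be poor in high dimension.

\begin{thebibliography}{99}\small
\bibitem{At} J.-G. Attali. A route to Harris ergodicity for non-Feller Markov kernels. arXiv:2606.23222, 2026.
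\bibitem{CM} J. A. Ca\~nizo and S. Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. \emph{J. Funct. Anal.} 284, 2023. arXiv:2110.09650.
\bibitem{Ch} S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.
\bibitem{CMZ} Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740, 2023.
\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32, 2004.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. 63, 109--117, 2011.
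\bibitem{HL} L. Herv\'e and J. Ledoux. $V$-geometrical ergodicity of Markov kernels via finite-rank approximations. \emph{Electron. Commun. Probab.} 25, no.~23, 2020.
\bibitem{JO} A. Joulin and Y. Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. \emph{Ann. Probab.} 38, 2010.
\bibitem{MG} I. Merad and S. Ga\"iffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497, 2023.
\bibitem{MT} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.
\bibitem{Nu} E. Nummelin. \emph{General Irreducible Markov Chains and Non-negative Operators}. Cambridge University Press, 1984.
\bibitem{Ob} S. Oberd\"orster. Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338, 2026.
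\bibitem{Pi} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{YBVE} L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Geometric Ergodicity}\label{app:main}

\subsection{Preliminary lemmas}

The first lemma is standard. The second contains the new argument.

\begin{lemma}\label{lem:grad}
Under Assumption~\ref{a:convex}, if $\gamma<2/(\mu+L)$ then $0<\alpha<1$ and $g$ is $\alpha$-Lipschitz.
\end{lemma}
\begin{proof}
We have $\gamma\mu<2\mu/(\mu+L)\le1$. If $\cL$ is $C^2$, the Jacobian $I-\gamma\nabla^2\cL$ of $g$ is symmetric with spectrum in $[1-\gamma L,1-\gamma\mu]\subset[-\alpha,\alpha]$. In general, mollify $\cL$: Assumption~\ref{a:convex} is preserved and the gradients converge pointwise.
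\end{proof}

\begin{lemma}\label{lem:key}
Let $P$ be a Markov kernel and $V\ge0$ a finite measurable function with $PV\le(1-\kappa)V+b$, where $\kappa,b>0$. Suppose that $P(x,\cdot)\ge\xi\nu$ on a non-empty set $\{V\le R\}$, where $R>2b/\kappa$, $\xi>0$ and $\nu$ is a probability measure. Fix $s$ with $b<s<\kappa R/2$ and set
\[
W=\frac s\xi+V,\qquad \varrho=1-\min\Big\{\xi\Big(1-\frac bs\Big),\ \kappa-\frac{2s}R\Big\}\in(0,1).
\]
Then $\|\nu_1P-\nu_2P\|_W\le\varrho\,\|\nu_1-\nu_2\|_W$ for all probability measures $\nu_1,\nu_2$ integrating $V$.
\end{lemma}
\begin{proof}
We have $s/\xi\le\nu(W)<\infty$, the latter because $\xi\nu\le P(x,\cdot)$ for some $x$. So the measure $\eta=s\nu/\nu(W)$ satisfies $\eta\le\xi\nu$ and $\eta(W)=s$. The norm $\|P(x,\cdot)-\eta\|_W$ equals $PW(x)-s$ when $V(x)\le R$, and never exceeds $PW(x)+s$. Hence, for every $x$,
\begin{align*}
\|P(x,\cdot)-\eta\|_W&\le PW(x)-s+\frac{2s}RV(x)\\
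&\le W(x)-(s-b)-\Big(\kappa-\frac{2s}R\Big)V(x)\ \le\ \varrho\,W(x).
\end{align*}
Since $\nu_1-\nu_2$ has total mass zero,
\[
\|\nu_1P-\nu_2P\|_W=\Big\|\int\big(P(x,\cdot)-\eta\big)\,(\nu_1-\nu_2)(dx)\Big\|_W\le\varrho\int W\,d|\nu_1-\nu_2| .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The noise is centered and $g(\theta^\star)=\theta^\star$, so Lemma~\ref{lem:grad} and Assumption~\ref{a:noise}(iii) give
\begin{equation}\label{eq:drift}
P_\gamma V(\theta)=\|g(\theta)-\theta^\star\|^2+\gamma^2\E\|\varepsilon(\theta)\|^2\le\alpha_\sigma V(\theta)+(1-\alpha_\sigma)B .
\end{equation}
Iterating, $P_\gamma^mV\le\alpha_\sigma^mV+(1-\alpha_\sigma^m)B$. By \eqref{eq:M}, Lemma~\ref{lem:key} applies to $P=P_\gamma^m$ with $\kappa=1-\alpha_\sigma^m$, $b=\kappa B$ and $R=1+2B$.

Thus $P_\gamma^m$ is a strict contraction of $\cP_2$ for $\|\cdot\|_W$. This set is complete, being closed in the Banach space of signed measures with finite $\|\cdot\|_W$, so $P_\gamma^m$ has a unique fixed point $\pi_\gamma$ in it. As $\pi_\gamma P_\gamma\in\cP_2$ is also a fixed point, $\pi_\gamma P_\gamma=\pi_\gamma$. A Markov kernel does not increase total variation, so with $k=\lfloor n/m\rfloor$,
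\[
\|\delta_{\theta_0}P_\gamma^n-\pi_\gamma\|_{\tv}\le\frac{\xi}{2s}\,\|\delta_{\theta_0}P_\gamma^{mk}-\pi_\gamma\|_W\le\frac{\xi}{2s}\,\varrho^k\big(W(\theta_0)+\pi_\gamma(W)\big).
\]
This is \eqref{eq:tv} with $\rho=\varrho^{1/m}$. Finally, any invariant distribution $\pi'$, in $\cP_2$ or not, satisfies $\pi'(A)=\int P_\gamma^n(\theta,A)\,\pi'(d\theta)\to\pi_\gamma(A)$ by dominated convergence. Hence $\pi'=\pi_\gamma$. \qed

\section{Proof of Proposition~\ref{prop:minor}}\label{app:minor}

Let $\nu$ be the uniform distribution on the unit ball and $F_k=\{\theta:P_\gamma(\theta,\cdot)\ge\nu/k\}$. By Assumption~\ref{a:noise}(ii),
\begin{equation}\label{eq:dens}
P_\gamma(\theta,dy)\ge\delta\gamma^{-d}\,h\big(\theta,(g(\theta)-y)/\gamma\big)\,dy ,
\end{equation}
so the sets $F_k$ increase to $\R^d$.

\paragraph{(a)} The density in \eqref{eq:dens} is bounded away from zero for $\theta\in\cC$ and $\|y\|\le1$. So $\cC\subset F_k$ for some~$k$.

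\paragraph{(b) and (c)} The set $F_k$ is Borel: it is the intersection of the sets $\{P_\gamma\varphi\ge\nu(\varphi)/k\}$ over a countable dense family of non-negative $\varphi\in C_c(\R^d)$. Since $P_\gamma^{n+1}(\theta,\cdot)\ge P_\gamma^n(\theta,F_k)\,\nu/k$, it suffices to find $n$ and $k$ with $\inf_{\cC}P_\gamma^n(\cdot,F_k)>0$.

In case (b), each $P_\gamma\varphi$ is continuous, so the $F_k$ are closed. By Baire's theorem one of them contains an open ball $U$. The function $P_\gamma(\cdot,U)$ is positive by \eqref{eq:dens} and lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on the compact set $\cC$, and $n=1$ works.

In case (c), choose $k$ with $\pi_\gamma(F_k)>0$. By \eqref{eq:tv}, $P_\gamma^n(\cdot,F_k)\to\pi_\gamma(F_k)$ uniformly on $\cC$.

\paragraph{(d)} Let $d=1$, $\cL(\theta)=\theta^2/2$, $L=1$ and $\mu=L_\sigma^2=1/2$. Then \eqref{eq:step} allows $\gamma=1$, for which $\theta_{t+1}=-\varepsilon(\theta_t)$. For $n\ge2$ define
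\[
I_n=\big\{\theta:\big||\theta|-2^{-n}\big|\le8^{-n}\big\},\qquad J_n=\big\{\theta:\big||\theta|-2^{-n}\big|<2\cdot8^{-n}\big\}.
\]
The $J_n$ are pairwise disjoint. Choose a continuous $a:\R\to[0,1]$ equal to $2^{-n-1}$ on $I_n$. Choose $c:\R\to(0,1]$, continuous away from $0$, equal to $16^{-n-1}$ on $I_n$ and to $1$ outside $\bigcup_nJ_n$. Let $\zeta=(S,Z)$ consist of a uniform sign and an independent standard Gaussian, and set
\[
\varepsilon(\theta)=a(\theta)S+c(\theta)Z .
\]
Assumption~\ref{a:noise} holds with $\delta=1$ and $\sigma^2=2$. As $\bigcup_nJ_n$ has Lebesgue density zero at $0$, the loss $\ell(\theta,\zeta)=\theta^2/2+\int_0^\theta(a(u)S+c(u)Z)\,du$ has derivative $G(\theta,\zeta)$ everywhere.

From $I_n$ the chain moves to $I_{n+1}$ unless $|Z|>2^{n+1}$, an event of probability at most $4^{-n-1}$. Starting at $\theta_0=1/4$, we get $\mathbb P(\theta_t\in I_{t+2})\ge47/48$ for all $t$. But $\pi(I_n)\to0$ for every probability measure $\pi$, because the $I_n$ are disjoint. So there is no limit in total variation. \qed

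\section{Proofs of the Concentration Results}\label{app:conc}

\subsection{Preliminary lemmas}

\begin{lemma}[Pinelis]\label{lem:cosh}
For $x\in\R^d$ and a centered random vector $Y$,
\[
\E\cosh\|x+Y\|\le\cosh\|x\|\cdot\E\big[e^{\|Y\|}-\|Y\|\big].
\]
\end{lemma}
\begin{proof}
Write $r=\|x\|$, $y=\|Y\|$ and $\langle x,Y\rangle=\tau ry$, with $|\tau|\le1$ and $\tau=0$ if $ry=0$. Then $\|x+Y\|^2=\frac{1+\tau}2(r+y)^2+\frac{1-\tau}2(r-y)^2$. The function $u\mapsto\cosh\sqrt u$ is convex, being a power series with positive coefficients. Therefore
\[
\cosh\|x+Y\|\le\cosh r\cosh y+\tau\sinh r\sinh y\le(e^y-y)\cosh r+\tau y\sinh r ,
\]
where we used $\tau\sinh r\le\cosh r$ and $\sinh y\ge y$. The last term has mean zero.
\end{proof}

The following scalar estimates serve only to translate between $\cosh$ and the classes $\widetilde\Psi_i$ with the stated constants.

\begin{lemma}\label{lem:scalar}
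Let $X\ge0$ be a random variable.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $X\in\widetilde\Psi_2(1)$, then $\E[e^{uX}-uX]\le e^{2u^2/3}$ for all $u\ge0$.
\item If $X\in\widetilde\Psi_1(1)$, then $\E[e^{uX}-uX]\le e^{32u^2/5}$ for $0\le u\le1/4$.
\item For $x\ge0$ and $p\ge2$, we have $(2x/p)^p\le2(\cosh x-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Applying $x^{2k+1}\le x^{2k}+x^{2k+2}/4$ to the odd terms of the series gives
\[
e^x-x\le1+\frac23x^2+\sum_{k\ge2}\Big(1+\frac1{2k+1}+\frac k2\Big)\frac{x^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{(2x^2/3)^k}{(k!)^2}.
\]
The last step is $1+\frac1{2k+1}+\frac k2\le(\frac23)^k\binom{2k}k$. This holds for $k=2$, and from $k$ to $k+1$ the right side at least doubles while the left side does not. Now take $x=uX$, and note that $y^k\le(k/e)^ke^y$ with $y=X^2$ yields $\E X^{2k}\le e(k/e)^k\le k!$ for $k\ge1$.

(b) For integers $p\ge2$ we have $p^p/p!\le2e^{p-2}$. So the expectation is at most $1+2u^2/(1-eu)\le1+32u^2/5$.

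(c) With $q=p/2\ge1$, the claim is $(x/q)^q\le2\sinh(x/2)$. For $x\le e$, we have $(x/q)^q\le xe^{q-1}q^{-q}\le x\le2\sinh(x/2)$. For $x\ge e$, we have $(x/q)^q\le e^{x/e}$, and $2\sinh(x/2)e^{-x/e}$ is increasing and at least $1$ at $x=e$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tails}}\label{app:tails}

The case $t=0$ is trivial, so let $t\ge1$. Put $r_t=\|\theta_t-\theta^\star\|$, $D=\alpha^tr_0$ and $v=\gamma^2\oK^2\sum_{k<t}\alpha^{2k}$, so that $N=N_t$ satisfies $N^2=D^2+4v$. Given $\theta_{t-1}$, apply Lemma~\ref{lem:cosh} to $x=\lambda(g(\theta_{t-1})-\theta^\star)$ and $Y=-\lambda\gamma\varepsilon(\theta_{t-1})$. With Lemmas~\ref{lem:grad} and~\ref{lem:scalar}, this gives
\begin{equation}\label{eq:cosh}
\E\cosh(\lambda r_t)\le e^{c\lambda^2\gamma^2\oK^2}\,\E\cosh(\alpha\lambda r_{t-1})\le\dots\le e^{c\lambda^2v}\cosh(\lambda D).
\end{equation}
Here $c=2/3$ and $\lambda\in\R$ if $i=2$, while $c=32/5$ and $|\lambda|\le1/(4\gamma\oK)$ if $i=1$.

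\paragraph{Sub-Gaussian case.} We use the classical device of averaging \eqref{eq:cosh} over $\lambda=\sqrt2Z/N$, with $Z$ an independent standard Gaussian. Let $z=8v/(3N^2)\le2/3$, so that $D^2/N^2=1-3z/2$. Then
\[
\E e^{r_t^2/N^2}\le\E\,e^{zZ^2/2+\sqrt2ZD/N}=\frac1{\sqrt{1-z}}\exp\Big(\frac{1-3z/2}{1-z}\Big)\le e,
\]
because $-\log(1-z)\le z/(1-z)$.

\paragraph{Sub-exponential case.} Since $N\ge2\gamma\oK$, we may take $\lambda=1/(2N)$. Using $\cosh x\le e^{x^2/2}$, we get $\E\cosh(r_t/(2N))\le e^{2/5}<3/2$. Lemma~\ref{lem:scalar}(c) then gives $\E(r_t/(pN))^p\le1$ for all $p\ge2$. For $1\le p\le2$, the identity in \eqref{eq:drift} and $\E\|\varepsilon(\theta)\|^2\le4\oK^2$ give $\E r_t^2\le\alpha^2\E r_{t-1}^2+4\gamma^2\oK^2$. Hence $\E r_t^2\le N^2$, which suffices.

\paragraph{Invariant distribution.} Start at $\theta_0=\theta^\star$, so that $N_t\le2\oK\sqrt{\gamma/\mu}$ for all $t$. Each inequality defining $\widetilde\Psi_i(2\oK\sqrt{\gamma/\mu})$ bounds the expectation of a non-negative function of $\theta_t$. It passes to $\pi_\gamma$ by Theorem~\ref{thm:main}, after truncation and monotone convergence. \qed

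\subsection{The constant in Proposition~\ref{prop:tails}}\label{app:sharp}

Suppose that the conclusion holds with the right side of \eqref{eq:Nt} as squared constant and $C$ in place of $4$. Take $\cL=\|\theta\|^2/2$, $\mu=L=1$, $\theta_0=0$, and i.i.d.\ noises $\varepsilon_k$ that do not depend on $\theta$, with $\oK=1$. Let $S_t=\sum_{k<t}\varepsilon_k$. As $\gamma\to0$, we have $\theta_t/\gamma\to-S_t$ and $(1-\alpha^t)/\gamma\to t$. Fatou's lemma gives $\|S_t\|\in\widetilde\Psi_i(\sqrt{Ct})$.

For $i=2$, take uniform signs and $t=2$. We obtain $(1+e^{2/C})/2\le e$, which is false for $C=4/3$.

For $i=1$, let $\varepsilon_k$ be uniform on the sphere of radius $2e$ with probability $e^{-2}$, and zero otherwise. Then $(\E\|\varepsilon_k\|^p)^{1/p}=2e^{1-2/p}\le p$ and $\E\|\varepsilon_k\|^2=4$. By the central limit theorem and uniform integrability, $\E\|S_t\|/\sqrt t\to2$ as $t\to\infty$ and then $d\to\infty$. The case $p=1$ of the definition forces $C\ge4$.

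These violations are strict. They persist if each $\varepsilon_k$ is replaced, with small probability, by a centered Gaussian of small variance. This keeps $\oK=1$ and ensures Assumption~\ref{a:noise}(ii).

\subsection{Proof of Theorem~\ref{thm:traj}}\label{app:traj}

Couple $\varepsilon(x)$ and $\varepsilon(y)$ optimally. Both are centered, so
\[
\E\|g(x)-\gamma\varepsilon(x)-g(y)+\gamma\varepsilon(y)\|^2\le\alpha_\cW^2\|x-y\|^2 .
\]
Hence $P_\gamma$ multiplies Lipschitz constants by at most $\alpha_\cW$.

Extend the stationary chain back to time $-T$. Let $f_{n-1}=f$, viewed as a function of $x_{-T},\dots,x_{n-1}$, and obtain $f_{k-1}$ from $f_k$ by integrating $x_k$ against $P_\gamma(x_{k-1},\cdot)$. This does not increase the Lipschitz constants in $x_j$ for $j<k-1$. By backward induction, $f_k$ is $l_k$-Lipschitz in $x_k$, where
\[
l_n=0,\qquad l_k=\mathbf 1_{k\ge0}+\alpha_\cW l_{k+1}.
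\]
This recursion gives $l_k\le C_\cW$ and, after summation, $\sum_kl_k\le nC_\cW$. Thus $\sum_kl_k^2\le nC_\cW^2$.

Along the chain and given the past up to time $k-1$, the increment $f_k-f_{k-1}$ is a centered $\gamma l_k$-Lipschitz function of $G(\theta_{k-1},\zeta_{k-1})$. Successive conditioning and Assumption~\ref{a:lip}(i) yield
\[
\E\exp\big(\lambda\,[f(\theta_0,\dots,\theta_{n-1})-f_{-T}(\theta_{-T})]\big)\le\exp\big(\lambda^2\gamma^2K^2nC_\cW^2\big),
\]
for all $\lambda$ if $i=2$, and for $|\lambda|\le1/(\gamma KC_\cW)$ if $i=1$. The function $f_{-T}$ has mean $\E f$ under $\pi_\gamma\in\cP_2$ and Lipschitz constant at most $\alpha_\cW^TC_\cW$. So $f_{-T}(\theta_{-T})\to\E f$ in probability as $T\to\infty$, and Fatou's lemma concludes the proof. \qed

\end{document}
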